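# A note on the cost of fitting a single-index model to arbitrarily partitioned data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative divide-and-conquer method of Jiang and Peng (2023) updates the index of a single-index model from pooled sums, so its updates do not depend on how the sample is divided into blocks. It uses order $n$ sums per round. We determine how far this cost can be reduced. Let the dimension be fixed. Suppose that the link has known Hölder smoothness $\beta\ge2$, and that the conditional mean of the covariates given any index near the true one has known smoothness $\alpha\ge1$. Put $s=\alpha+\beta$. Under boundedness and identifiability conditions, every interactive protocol that exchanges $B$ bits has worst-case error at least of order $n^{-1/2}+n^{-s/(2s+1)}B^{-1/2}$ when an i.i.d. sample may be split into halves arbitrarily. For $B\ge n^c$, with any fixed $c>0$, a multilevel method attains this rate up to a factor $\sqrt{\log n}$. It uses $B$ bits per block and a bounded number of rounds, for any number of blocks. With $\alpha=\beta=2$, root-$n$ estimation therefore costs $n^{1/9}$ bits up to a logarithmic factor, although $O(\log n)$ bits suffice for two random halves. The same threshold governs the number of finite-precision pooled sums, and the memory needed with boundedly many passes over arbitrarily ordered data.

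**Keywords:** Single-index model; massive dataset; divide-and-conquer; communication lower bound; multilevel Monte Carlo.

## 1. Introduction

Consider $n$ independent records from the single-index model
$$
Y=g_0(X_1+Z^\top\gamma_0)+\varepsilon,\qquad E(\varepsilon\mid X)=0. \tag{1}
$$
Here $X=(X_1,Z^\top)^\top\in\mathbb R^p$ with $p\ge2$ fixed, and the link $g_0$ is unknown. With all records on one machine, $\gamma_0$ can be estimated at the rate $n^{-1/2}$ (Ichimura, 1993; Härdle et al., 1993).

A massive dataset is usually stored in blocks. Averaging the blockwise estimators treats each block as a random sample, and so does the surrogate likelihood of Jordan et al. (2019). Jiang and Peng (2023) instead add kernel sums and least squares sums across blocks. Given the initial value, their iterates are those of the pooled data, whichever records each block contains. This is useful because storage is often organized by site, time or outcome. However, their kernel sums are evaluated at all $n$ index values in every round. In linear regression, a fixed number of sums gives the same invariance.

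The familiar lower bounds do not explain this difference. Those of Zhang et al. (2013) and Braverman et al. (2016) concern random blocks, and their cost grows with the dimension of the parameter. Those of Szabó and van Zanten (2020) and Quan and Lin (2022) concern the recovery of a whole function. Here the target has fixed dimension, and two random halves need only exchange their estimates.

This note shows that invariance to the partition has a polynomial cost, and finds its exponent. The cost is $n^{1/(2s+1)}$ up to a logarithmic factor, where $s$ is the sum of the two smoothness indices. For the two derivatives assumed by Jiang and Peng, $n$ sums can be replaced by $O(n^{1/9})$ sums, and the exponent cannot be lowered. The lower bound allows arbitrary messages and any number of rounds.

The closest work we know is that of Gopalan et al. (2025). They consider two parties who hold distributions and estimate the mean of a known kernel. They obtain sharp polynomial bounds from the Gap-Hamming problem (Chakrabarti & Regev, 2012). Our construction also hides the answer in an inner product, here between perturbations of the design and of the link, as in Robins et al. (2009). The new difficulty is that the pooled data must obey (1). This forces the *pointwise* product of the two perturbations into the data, where it can reveal $\gamma_0$ locally. We divide that product between the blocks in additive shares. We then use the correlation inequality of Hadar et al. (2019) to show that, in the presence of sampling noise, short conversations cannot exploit the shares.

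Section 2 gives the method and the two theorems. Section 3 applies them to three computing settings, and Section 4 contains final remarks. The proofs are in the Appendix.

## 2. Methodology and main results

Fix $\alpha\ge1$, $\beta\ge2$, $L\ge1$, and a closed ball $\Gamma\subset\mathbb R^{p-1}$ of positive radius centred at zero. These are known. Write
$$
s=\alpha+\beta,\quad U_\gamma=X_1+Z^\top\gamma,\quad \mu_\gamma(u)=E(Z\mid U_\gamma=u),\quad U=U_{\gamma_0},\quad \mu=\mu_{\gamma_0}.
$$
Let $\mathcal H(t,L)$ consist of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $L$, the last being Hölder of order $t-\lceil t\rceil+1$ with constant $L$.

An *allocation* is a possibly randomized rule that sees the whole sample and divides $\{1,\dots,n\}$ into blocks $S_1,\dots,S_M$. Each block knows its records and their indices. Local computation is free. So are shared random numbers, which are independent of the sample and the allocation.

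### 2.1. Sampled divide-and-conquer method

Suppose that a preliminary link estimate $\hat g$ and a current value $\gamma$ are available. Take $m$ fresh records, stacked as $\mathbf Z$ and $\mathbf Y$, and let $u_i$ be their values of $U_\gamma$.

Fix an interval containing all possible values of $U_\gamma$ when $\|X\|\le L$ and $\gamma$ is within distance one of $\Gamma$. Let $\mathcal D_j$ divide it into $K_j=2^jK_0$ equal cells, where $K_0=\lceil n^{1/(2s+1)}\rceil$. We use the levels $0\le j\le J$, where $J$ is the largest integer with $K_J\le n^{1/3}$.

For a cell $I$, let $E_I=\operatorname{diag}(1\{u_i\in I\})$. Let $P_I$ be the orthogonal projection onto the span of the vectors $(u_i^l1\{u_i\in I\})_i$ with $0\le l<r=\lceil\max(\alpha,\beta)\rceil$. Define
$$
R_I=\mathbf Z^\top(E_I-P_I)\mathbf Y,\qquad H_I=\mathbf Z^\top(E_I-P_I)\mathbf Z .
$$
With $\eta_i=(1,Z_i^\top,Y_i)^\top$, both are functions of the fixed number of pooled sums
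$$
\sum_i 1\{u_i\in I\}\,u_i^l\,\eta_i\eta_i^\top,\qquad 0\le l\le 2r-2. \tag{2}
$$

Let $\omega(u)$ be the value of $\hat g'$ at the midpoint of the cell of $\mathcal D_0$ containing $u$. Write $\omega_I$ for its constant value on $I$, and put
$$
T=\frac1m\sum_{I\in\mathcal D_J}\omega_IR_I,\qquad H=\frac1m\sum_{I\in\mathcal D_0}\omega_I^2H_I .
$$
Then $\gamma+H^{-1}T$ is a Gauss–Newton step in which local trends have been removed from both $Y$ and $Z$. Its bias involves a product of two approximation errors, as in Donald and Newey (1994).

We avoid computing all these sums by multilevel Monte Carlo (Heinrich, 1998), in the randomized form of Rhee and Glynn (2015). Set $\Delta_{0,I}=R_I$ for $I\in\mathcal D_0$. For $1\le j\le J$ and $I\in\mathcal D_{j-1}$ with halves $I',I''$, set
$$
\Delta_{j,I}=R_{I'}+R_{I''}-R_I .
$$
Telescoping gives $T=m^{-1}\sum_{j,I}\omega_I\Delta_{j,I}$.

Draw $j$ with probability proportional to $2^{-j}$, and then draw $I$ uniformly among the cells for which $\Delta_{j,I}$ is defined. Let $\pi_{j,I}$ be the probability of the pair. From $k$ independent pairs, and $k$ further independent uniform cells of $\mathcal D_0$, compute
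$$
\hat T=\frac1{km}\sum_{\text{drawn }(j,I)}\frac{\omega_I\Delta_{j,I}}{\pi_{j,I}},\qquad
\hat H=\frac{K_0}{km}\sum_{\text{drawn }I}\omega_I^2H_I . \tag{3}
$$
The update is $\gamma+\hat H^{-1}\hat T$. Section 2.4 gives the full algorithm.

### 2.2. Asymptotic normality of the resulting estimator

Let $\mathcal P$ be the class of laws satisfying (1) and the following conditions.

**(C1)** $\|X\|\le L$ and $\gamma_0\in\Gamma$. For $\|\gamma-\gamma_0\|\le1/L$, the density of $U_\gamma$ exists and is at most $L$.

**(C2)** $g_0\in\mathcal H(\beta,L)$. For $\|\gamma-\gamma_0\|\le1/L$, each coordinate of $\mu_\gamma$ has a version in $\mathcal H(\alpha,L)$.

**(C3)** $E(\varepsilon^2\mid X)\le L$.

**(C4)** The eigenvalues of $V=E\{g_0'(U)^2\operatorname{Cov}(Z\mid U)\}$ are at least $1/L$. Moreover, $E\operatorname{Var}\{g_0(U)\mid U_\gamma\}\ge\|\gamma-\gamma_0\|^2/L$ for all $\gamma\in\Gamma$.

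**Remark 2.1.** The smoothness used by Jiang and Peng corresponds to $\alpha=\beta=2$, but the conditions are not identical to theirs. We require smoothness of $\mu_\gamma$ near $\gamma_0$ as well as at $\gamma_0$. We do not bound the index density away from zero. The second part of (C4) replaces their assumption that an initial estimator is available.

Put $\xi_i=g_0'(U_i)\{Z_i-\mu(U_i)\}\varepsilon_i$ and $\mathbf S=E(\xi_1\xi_1^\top)$.

**Theorem 2.1.** *Fix $0<c<1/2$ and let $n^c\le k\le n^{1/2}$. Put $\kappa=\min\{c/50,1/(2s+1)\}$ and $Q=1+\lceil1/(2\kappa)\rceil$. The algorithm of Section 2.4 uses $O(k)$ pooled sums of $O(\log n)$ bits each, and each block exchanges $O(k\log n)$ bits. Uniformly over $P\in\mathcal P$, the number of blocks and the allocation,*
$$
\hat\gamma-\gamma_0=V^{-1}\frac1n\sum_{i=1}^n\xi_i+O_p\big(n^{-s/(2s+1)}k^{-1/2}\big)+o_p(n^{-1/2}). \tag{4}
$$
*In particular, if $k/n^{1/(2s+1)}\to\infty$, then for each $P\in\mathcal P$,*
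$$
\sqrt n(\hat\gamma-\gamma_0)\xrightarrow{L}N(0,V^{-1}\mathbf SV^{-1}).
$$

This is the usual covariance of full-data semiparametric least squares. Jiang and Peng, following Wang et al. (2010), state their limit with an uncentred matrix in place of $V$. The efficiency gain claimed by Wang et al. was withdrawn in Li et al. (2011), and we rely on neither of those limit theorems.

### 2.3. Lower bound

**Theorem 2.2.** *There are positive constants $L_0$ and $c_*$, depending only on $p,\alpha,\beta,\Gamma$, with the following property. Let $L\ge L_0$, and let the block size $n_1\le n/2$ satisfy*
$$
(n_1/n)\,n^{\alpha/(2s+1)}\to\infty .
$$
*For all large $n$ and all $B\ge1$, consider any protocol in which blocks of sizes $n_1$ and $n-n_1$ exchange at most $B$ bits and the second block reports $\hat\gamma$. Then*
$$
\sup P\Big[\|\hat\gamma-\gamma_0\|\ge c_*\big\{n^{-1/2}+n^{-s/(2s+1)}B^{-1/2}\big\}\Big]>\frac13, \tag{5}
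$$
*where the supremum is over $P\in\mathcal P$ and all allocations with these block sizes.*

Taking $k\asymp\min(B/\log n,\sqrt n)$ in (4) matches (5) up to $\sqrt{\log n}$ whenever $B$ grows at least as a fixed power of $n$.

The laws used in the proof are infinitely differentiable and have independent logistic errors. They satisfy $\|\gamma_0\|\le n^{-s/(2s+1)}$, so the bound persists if an initial value of that accuracy is given for free. The allocations are also mild. Up to a vanishing total variation error, the two blocks are i.i.d. samples from densities whose ratio tends uniformly to one.

### 2.4. Algorithm

**Step 1.** Using the shared random numbers, divide the indices uniformly into folds $0,\dots,Q$. Fold 0 has $k$ records, folds $1,\dots,Q-1$ have $\lfloor n/\log n\rfloor$ each, and fold $Q$ has the rest.

**Step 2.** Send fold 0 to the coordinator. Compute $(\hat\gamma^0,\hat g)$ by least squares over a minimal $k^{-1/3}$-net of $\{g(U_\gamma):\gamma\in\Gamma,\ g\in\mathcal H(\beta,L)\}$. The net is taken within this class, in the supremum norm on $\|x\|\le L$.

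**Step 3.** In round $q$, broadcast $\hat\gamma^{q-1}$. Each block reports its part of (2), over fold $q$, for the sampled cells and their halves.

**Step 4.** Compute (3) and set $\hat\gamma^q=\hat\gamma^{q-1}+\hat H^{-1}\hat T$. If $\hat H$ is singular, keep the previous value.

**Step 5.** Repeat Steps 3 and 4 for $q=1,\dots,Q$, and return $\hat\gamma=\hat\gamma^Q$.

The iterates, the coordinates of the records and the values $u_i$ are clipped to $[-n,n]$ and rounded to multiples of $n^{-D}$, for a large fixed integer $D$. Each $u_i$ is computed from the exact record before rounding. The sums are then formed exactly.

## 3. Three computing settings

Call a procedure *root-$n$* if, for some $C$, the probability that its error exceeds $Cn^{-1/2}$ is at most $1/3$ for all large $n$, uniformly over $\mathcal P$. Put $K_*=n^{1/(2s+1)}$.

**Corollary 3.1.** *Let $L\ge L_0$.*

1. *(Distributed data.) Suppose that $M\ge2$ blocks of equal size communicate with a coordinator. A procedure that is root-$n$ uniformly over allocations needs $\Omega(K_*)$ bits in total. If $M=o(n^{\alpha/(2s+1)})$, every block needs a budget of $\Omega(K_*)$ bits. A budget of $O(K_*\log n)$ bits per block suffices for every $M$.*

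2. *(Pooled sums.) Suppose that a procedure sees the data only through adaptively chosen sums $\sum_i\phi(i,X_i,Y_i)$, where $\phi$ is integer valued and bounded by a fixed power of $n$. To be root-$n$ it needs $\Omega(K_*/\log n)$ sums, even if the blocks are random. A total of $O(K_*)$ sums suffices.*

3. *(Limited memory.) A procedure that is root-$n$ uniformly over data-dependent orderings of the records must satisfy* passes $\times$ memory $=\Omega(K_*)$ *bits. A bounded number of passes and $O(K_*\log n)$ bits suffice. Here memory means the state carried from one record to the next.*

*Proof.* The upper bounds follow from Theorem 2.1 with $k=\lceil K_*\rceil$. The records of fold 0 can be read as $O(k)$ sums, and each round takes one pass.

For the lower bounds, (5) forces $B=\Omega(K_*)$. In part 1, the first party holds either $\lfloor M/2\rfloor$ blocks or a single block, and the second party simulates everything else. In part 2, two parties evaluate each sum by exchanging $O(\log n)$ bits, and the output does not depend on the allocation. In part 3, list $S_1$ before $S_2$ and transmit the state at most twice per pass. ∎

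For $\alpha=\beta=2$ we have $K_*=n^{1/9}$. Suppose that memory holds order $n^c$ records of $O(\log n)$ bits, and that the number of passes is bounded. Root-$n$ estimation for every ordering is then possible if and only if $c\ge1/9$. Jiang and Peng allow every $c>0$. There is no contradiction, since they do not bound the passes needed to form their $n$ kernel sums.

For comparison, suppose that the two halves are chosen at random. Each can run the algorithm locally with $k\asymp n^{1/3}$. By (4), the average of the two estimates has the full-data limit law, at a cost of $O(\log n)$ bits.

## 4. Final remarks

The rate under arbitrary allocation is determined up to $\sqrt{\log n}$ for polynomial budgets. We have not removed this factor, or found the cost per block for $M$ beyond the range in Corollary 3.1. The method needs the smoothness to be known. Neither the number of rounds nor the computing time of Step 2 has been optimized.

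## References

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., & Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proceedings of STOC*.

Chakrabarti, A., & Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41, 1299–1317.

Donald, S. G., & Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis*, 50, 30–40.

Girish, U., Sinha, M., Tal, A., & Wu, K. (2023). Fourier growth of communication protocols for XOR functions. *Proceedings of FOCS*.

Gopalan, P., Meka, R., Raghavendra, P., Singhal, M., & Wigderson, A. (2025). The communication complexity of distributed estimation. arXiv:2511.21015.

Hadar, U., Liu, J., Polyanskiy, Y., & Shayevitz, O. (2019). Communication complexity of estimating correlations. *Proceedings of STOC*. arXiv:1901.09100.

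Han, Y., & Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Härdle, W., Hall, P., & Ichimura, H. (1993). Optimal smoothing in single-index models. *The Annals of Statistics*, 21, 157–178.

Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. *Journal of Complexity*, 14, 151–175.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*, 58, 71–120.

Jiang, R., & Peng, Y. (2023). A short note on fitting a single-index model with massive data. *Statistical Theory and Related Fields*, 7, 49–60.

Jordan, M. I., Lee, J. D., & Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114, 668–681.

Li, T.-T., Yang, H., Wang, J.-L., Xue, L.-G., & Zhu, L.-X. (2011). Correction to "Estimation for a partial-linear single-index model". *The Annals of Statistics*, 39, 3441–3443.

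Quan, M., & Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Rhee, C.-H., & Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 1026–1043.

Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Szabó, B., & van Zanten, H. (2020). Adaptive distributed methods under communication constraints. *The Annals of Statistics*, 48, 2347–2380.

Wang, J.-L., Xue, L., Zhu, L., & Chong, Y. S. (2010). Estimation for a partial-linear single-index model. *The Annals of Statistics*, 38, 246–274.

Zhang, Y., Duchi, J. C., Jordan, M. I., & Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *Advances in Neural Information Processing Systems*, 26.

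## Appendix

The notation $\lesssim$ hides constants that depend only on the fixed parameters. Matrix norms are Frobenius norms.

### A.1. Proof of Theorem 2.1

The output depends on the data only through pooled sums. We may therefore ignore the allocation and treat the folds as independent samples. Rounding is considered last.

**The initial estimator.** The class in Step 2 is bounded and has $t$-entropy $O(1/t)$. Apply symmetrization and the finite-class maximal inequality, conditionally on the data, to the functions $f^2-2Yf$ with $f$ in the net. The expected maximal deviation of their empirical means is $O\{(k^{1/3}/k)^{1/2}\}=O(k^{-1/3})$. Thus the fitted regression function has squared $L^2$ error $O_p(k^{-1/3})$.

Put $d=\hat g-g_0$. By (C4) and the Lipschitz property of $\hat g$,
$$
\|\hat\gamma^0-\gamma_0\|^2+E\,d(U)^2=O_p(k^{-1/3}),
$$
where the expectation is over a new record.

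The derivative $d'$ is bounded and $2L$-Lipschitz. Cover the range of $U$ by $O(1/t)$ intervals of length $t/(4L)$. On an interval that meets $\{|d'|>t\}$, the derivative has constant sign and size at least $t/2$. The part of that interval where $|d|\le t^3$ therefore has length at most $4t^2$. By (C1) and Markov's inequality,
$$
E\,d'(U)^2\lesssim t+t^{-6}E\,d(U)^2 .
$$
Take $t=k^{-1/21}$. With probability tending to one, $\gamma=\hat\gamma^0$ and $\hat g$ then satisfy
$$
\|\gamma-\gamma_0\|\le n^{-2\kappa},\qquad E\{\hat g'(U)-g_0'(U)\}^2\le n^{-2\kappa}. \tag{6}
$$

**One round without cell sampling.** Condition on the earlier folds, assume (6), and put $\delta=\gamma_0-\gamma$. Since $\mu$ and $\mu_\gamma$ are bounded and Lipschitz,
$$
\begin{aligned}
E\|Z-\mu(U_\gamma)\|^2&\le E\|Z-\mu(U)\|^2+C\|\delta\|\\
&\le E\|Z-\mu_\gamma(U)\|^2+C\|\delta\|\\
&\le E\|Z-\mu_\gamma(U_\gamma)\|^2+C'\|\delta\| .
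\end{aligned}
$$
Pythagoras' identity gives $E\|\mu_\gamma(U_\gamma)-\mu(U_\gamma)\|^2\lesssim\|\delta\|$. Also $\hat g'$ is Lipschitz and $K_0^{-1}\le n^{-\kappa}$. Hence
$$
E\|\mu_\gamma(U_\gamma)-\mu(U)\|^2+E\{\omega(U_\gamma)-g_0'(U)\}^2\lesssim n^{-2\kappa}. \tag{7}
$$

Let $\mathbf W$ have rows $W_i^\top=\{Z_i-\mu_\gamma(u_i)\}^\top$. Given the $u_i$, these rows are independent, bounded and centred. Put $P^j=\sum_{I\in\mathcal D_j}P_I$ and $\tilde{\mathbf Z}_j=(\mathrm{Id}-P^j)\mathbf Z$. Taylor approximation on each cell, together with $\operatorname{rank}P^j\le rK_j$, gives
$$
m^{-1}E\|\tilde{\mathbf Z}_j-\mathbf W\|^2\lesssim K_j^{-2\alpha}+K_j/m\lesssim n^{-2\kappa}. \tag{8}
$$
The matrix $\boldsymbol\omega=\operatorname{diag}\{\omega(u_i)\}$ commutes with $P^j$. By (7), (8) and Chebyshev's inequality,
$$
H=m^{-1}\tilde{\mathbf Z}_0^\top\boldsymbol\omega^2\tilde{\mathbf Z}_0=V+O_p(n^{-\kappa}).
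$$

Next substitute
$$
Y_i=g_0(u_i)+g_0'(u_i)Z_i^\top\delta+\varepsilon_i+O(\|\delta\|^2)
$$
into $T=m^{-1}\tilde{\mathbf Z}_J^\top\boldsymbol\omega\mathbf Y$. The four terms contribute as follows.

- For the first, split $Z_i=\mu_\gamma(u_i)+W_i$. The smooth part gives $O(K_J^{-s})=O(n^{-1})$. The centred part gives $O_p(m^{-1/2}K_J^{-\beta})$.
- The second gives $\{V+O_p(n^{-\kappa})\}\delta$. This follows from (7), (8) and $E(W_iZ_i^\top\mid u_i)=E(W_iW_i^\top\mid u_i)$.
- The third gives $m^{-1}\sum_i\xi_i+O_p(n^{-\kappa}m^{-1/2})$. To see this, bound the variance of the difference given the covariates, using (C3), (7) and (8).
- The last gives $O(\|\delta\|^2)$.

Therefore
$$
T=V\delta+m^{-1}\sum_i\xi_i+O_p\{n^{-\kappa}(\|\delta\|+m^{-1/2})\}. \tag{9}
$$

**The error from cell sampling.** Let $N_I$ count the records in $I$. For $I\in\mathcal D_j$, (C1) gives $EN_I\lesssim m/K_j$ and $EN_I^2\lesssim(m/K_j)^2$. Since $\|H_I\|\lesssim N_I$, it follows that $E\|\hat H-H\|^2\lesssim1/k$.

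At level zero, write $Y_i=g_0(u_i)+O(\|\delta\|)+\varepsilon_i$ and split $Z_i$ as above. This yields
$$
m^{-2}K_0^2\,E\|\Delta_{0,I}\|^2\lesssim\|\delta\|^2+K_0^{-2s}+K_0/m .
$$

For $j\ge1$ we have $\Delta_{j,I}=-(\Pi\mathbf Z)^\top\Pi\mathbf Y$, where $\Pi=P_{I'}+P_{I''}-P_I$. This is an orthogonal projection of rank at most $2r$, and it annihilates the polynomials of degree below $r$ on $I$. Conditioning on the covariates in the first bound below, and on the $u_i$ in the second, we get
$$
E(\|\Pi\mathbf Y\|^2\mid X)\lesssim N_I(K_j^{-2\beta}+\|\delta\|^2)+1,\qquad
E(\|\Pi\mathbf Z\|^2\mid u)\lesssim N_IK_j^{-2\alpha}+1 .
$$
The first bound depends only on the $u_i$, so the two can be applied in succession:
$$
m^{-2}K_j^2\,E\|\Delta_{j,I}\|^2\lesssim(K_j^{-2\alpha}+K_j/m)(K_j^{-2\beta}+\|\delta\|^2+K_j/m).
$$

The estimator $\hat T$ is conditionally unbiased for $T$. Level $j$ has at most $K_j$ cells, and $\pi_{j,I}^{-1}\lesssim2^jK_j$. Multiply the preceding bounds by $2^j=K_j/K_0$ and sum over $j$. Since $\alpha,\beta\ge1$, $K_J^3\le n$ and $m\gtrsim n/\log n$,
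$$
k\,E\|\hat T-T\|^2\lesssim\|\delta\|^2+K_0^{-2s}+\frac{K_0}m+\frac{\log n}{K_0m}\lesssim\|\delta\|^2+\frac{K_0}m .
$$
Combining this with (9), the updated value $\gamma^+$ satisfies
$$
\gamma^+-\gamma_0=V^{-1}m^{-1}\sum_i\xi_i+O_p\Big\{n^{-\kappa}(\|\delta\|+m^{-1/2})+\Big(\frac{K_0}{km}\Big)^{1/2}\Big\}. \tag{10}
$$

**Iteration.** Put $r_n=n^{-1/2}\{1+(K_0/k)^{1/2}\}$, which is $O(n^{-3/7})$. In each of the first $Q-1$ rounds, (10) gives a new error of order $O_p(n^{-\kappa}\|\delta\|+r_n\sqrt{\log n})$. Hence (6) is preserved with probability tending to one, and
$$
\|\hat\gamma^{Q-1}-\gamma_0\|=O_p(r_n\sqrt{\log n}).
$$
The last fold has $n\{1-o(1)\}$ records, so one more application of (10) proves (4). The limit law follows from the central limit theorem.

**Rounding.** Clipping changes some record with probability $O(1/n)$. Each rounded index is a function of the exact index, so the conditional centring above is unaffected. The polynomial approximation errors and the cell probabilities increase by $O(n^{-D})$, which is negligible for large $D$.

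Projections have operator norm at most one, and the sampling weights are polynomially bounded. Rounding $Z$ and $Y$ therefore changes (3), and the criterion in Step 2, by $n^{-D+O(1)}$. Rounding the iterates is likewise negligible. After rescaling, every sum is an integer of $O(\log n)$ bits. ∎

### A.2. A communication inequality

Call the two parties Alice and Bob. In this subsection, a protocol has at most $B$ bits, including a final bit that accepts or rejects.

We use the following result of Hadar et al. (2019, inequality (10), from their Theorems 4 and 5). Suppose that the parties hold i.i.d. pairs of symmetric signs, or of standard normal variables, with correlation $r$. Then the Kullback–Leibler divergence of the transcript from its law at $r=0$ is at most $r^2B$ bits.

Bob can attenuate each correlation locally. Pinsker's inequality therefore gives the following statement for independent pairs with correlations $r\tau_j$, where $|\tau_j|\le1$:
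$$
|P_r(\text{accept})-P_0(\text{accept})|\le|r|\sqrt B. \tag{11}
$$

Fix $\Lambda>0$. To *share* a real number $v$ is to give Alice a fresh uniform $w\in[-\Lambda,\Lambda)$ and to give Bob $v-w$ modulo $2\Lambda$. If $v=v^A+v^B$, with one summand known to each party, they can share $v$ without communication. They take $w+v^A$ and $v^B-w$ modulo $2\Lambda$, for a common uniform $w$. This masking device is standard; compare Girish et al. (2023) for XOR functions.

**Lemma A.1.** *Let $(a_j,b_j)$, $1\le j\le K$, be independent pairs of symmetric signs with correlation $\rho$, where $|\rho|\le1/2$. Alice holds the $a_j$ and Bob holds the $b_j$. They also share the numbers*
$$
a_jb_j-\rho+\sqrt3\,\zeta_j\quad(j\le K),\qquad a_jb_{j+1}+a_{j+1}b_j\quad(j<K), \tag{12}
$$
*where the $\zeta_j$ are independent standard normal variables. The acceptance probabilities of any protocol at $\rho$ and $-\rho$ differ by at most $C|\rho|\sqrt B$, for a universal constant $C$.*

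*Proof.* First omit the second family in (12).

For $t\in\{\pm1\}^K$ and $y\in\mathbb R^K$, let $F(t,y)$ be the acceptance probability in the following experiment. The vector $a$ is uniform, $b_j=a_jt_j$, and the shared numbers are $y_j+\sqrt2\zeta_j$. As a Gaussian convolution, $F$ has bounded derivatives of every order in $y$. The parties can realize any factorization of $t$ between them as such a pair $(a,b)$, by multiplying both factors by common uniform signs.

We derive two bounds on $F$ from (11). For the first, fix $(t,y)$. Form the noise in coordinate $j$ as the sum of two standard normal variables, one held by each party, with correlation $r\tau_j$. Its variance is $2+2r\tau_j$. The derivative of the acceptance probability at $r=0$ is thus $\sum_j\tau_j\partial_j^2F(t,y)$. Choosing the signs $\tau_j$ suitably gives
$$
\sum_j|\partial_j^2F(t,y)|\le\sqrt B. \tag{13}
$$

For the second, fix $y$ and let the $t_j$ be independent with means $\lambda_j\in(-1,1)$. Put $d_j=E(F\mid t_j=1)-E(F\mid t_j=-1)$. With probability $|\lambda_j|$, decided by common randomness, set $t_j=\operatorname{sign}\lambda_j$. Otherwise let $t_j$ be the product of a pair of signs with correlation $r\tau_j$. The mean of $t_j$ becomes $\lambda_j+(1-|\lambda_j|)r\tau_j$. Differentiating at $r=0$ gives
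$$
\sum_j(1-|\lambda_j|)|d_j|\le2\sqrt B. \tag{14}
$$

Now let the pairs $(t_j,y_j)$ be independent, with $Et_j=\rho$ and $y_j\mid t_j\sim N(t_j-\rho,1)$. The acceptance probability in question is $\mathcal A(\rho)=EF(t,y)$. For a single sign $t$, write
$$
F_j(t,x)=E(F\mid t_j=t,\ y_j=x),\qquad D_j(x)=F_j(1,x)-F_j(-1,x).
$$
Apply (14) conditionally on $y$, with $\lambda_j=E(t_j\mid y_j)$. Then $E(d_j\mid y_j=x)=D_j(x)$. When $y_j\in[-1,1]$, both $1-|\lambda_j|$ and the density of $y_j$ are bounded below by universal constants. Jensen's inequality gives
$$
\sum_j\int_{-1}^1|D_j(x)|\,dx\lesssim\sqrt B. \tag{15}
$$

Let $G_t\sim N(t-\rho,1)$. Differentiating the product law gives
$$
\mathcal A'(\rho)=\sum_j\sum_{t=\pm1}E\Big\{\frac t2F_j(t,G_t)-\frac{1+\rho t}2F_j'(t,G_t)\Big\}. \tag{16}
$$
For $x\in[-1,1]$ and any smooth $f$ with bounded derivatives, we claim that
$$
|Ef(G_t)-f(x)-(t-\rho-x)f'(x)|+|Ef'(G_t)-f'(x)|\lesssim E|f''(G_t)|. \tag{17}
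$$
Indeed, for $v>x$ the integral Taylor remainders weight $f''(v)$ by $E(G_t-v)_+$ and $P(G_t>v)$. Since $v-(t-\rho)\ge-5/2$, the normal tail bound shows that both weights are at most a constant times the density of $G_t$ at $v$. The range $v<x$ is symmetric.

By (17), the $j$th term of (16) equals
$$
\tfrac12\{D_j(x)-(2\rho+x)D_j'(x)\}+O(E|\partial_j^2F|),
$$
uniformly in $x\in[-1,1]$. Average this identity against the density $\frac34(1-x^2)$ and integrate by parts. There are no boundary terms, so the $j$th term is bounded by a constant times
$$
\int_{-1}^1|D_j(x)|\,dx+E|\partial_j^2F| .
$$
Now (13) and (15) give $|\mathcal A'(\rho)|\lesssim\sqrt B$. This proves the lemma without the second family.

To restore that family, change the parameter from $-\rho$ to $\rho$ first at the even indices and then at the odd ones. During either change, generate all variables of the other parity from common randomness. Each $a_jb_{j+1}+a_{j+1}b_j$ is then a sum of one number known to Alice and one known to Bob, so it can be shared at no cost. The bound just proved applies to each change. ∎

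### A.3. Proof of Theorem 2.2

**The family of laws.** Let $h=c_0n^{-1/(2s+1)}$, where $c_0\le1$ is a small constant chosen below. Take a smooth $\psi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(u-j)^2=1$. Take a smooth $\chi$ with values in $[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. For the $K=O(1/h)$ integers with $|j|\le1/h$, put
$$
\psi_j(u)=\chi(u)\psi(u/h-j).
$$
For small $h$ we have $\sum_j\psi_j^2=\chi^2$, and only consecutive $\psi_j$ overlap. For sign vectors $a$ and $b$, define
$$
A=h^\alpha\sum_ja_j\psi_j,\qquad G=h^\beta\sum_jb_j\psi_j,\qquad g_*(u)=\int_0^u\chi^2 .
$$

Let $f_*$ be a smooth spherically symmetric density on $\mathbb R^p$ that is positive exactly on the open unit ball. Write $z=x_2$, and let $\mathbf e_1$ be the first unit vector of $\mathbb R^{p-1}$. For $|\rho|\le1/2$, define the law $P_{a,b,\rho}$ by
$$
X\sim f_*(x)\{1+zA(x_1)\},\qquad g_0=g_*+G,\qquad \gamma_0=\theta\mathbf e_1,\quad\theta=-\rho h^s .
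$$
The error is independent of $X$ and has the standard logistic density $q$.

We check that these laws lie in $\mathcal P$ for large $L$ and $n$. Condition (C3) is immediate. The functions $A$ and $G$ have bounded Hölder norms of orders $\alpha$ and $\beta$, and $\|A\|_\infty+\|G'\|_\infty\to0$.

For $\|\gamma\|\le0.1$, both the density of $U_\gamma$ and its product with $\mu_\gamma$ are integrals over slices of the design. They therefore have bounded Hölder norms of order $\alpha$. The density is bounded below on $|u|\le0.8$. For $|u|>0.6$ the slice misses the perturbation, and spherical symmetry gives $\mu_\gamma(u)=u\gamma/(1+\|\gamma\|^2)$. We cut this function off smoothly beyond $|u|=2$. This verifies (C1) and (C2).

On the ball $\|x\|\le1/8$, the design density is bounded below and $g_0'(U)\ge1/2$. For a unit vector $v$ and $\gamma\in\Gamma$, shift the ball of radius $1/16$ by a fixed small multiple of $(-\gamma^\top v,v^\top)^\top$. The shift leaves every function of $U_\gamma$ unchanged. If $\gamma=\gamma_0$, it changes $v^\top Z$ by a constant. If $v=(\gamma_0-\gamma)/\|\gamma_0-\gamma\|$, it changes $g_0(U)$ by at least a constant times $\|\gamma_0-\gamma\|$. The triangle inequality in $L^2$ of the larger ball gives the two parts of (C4).

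**Expansion of the density.** Put
$$
e=y-g_*(x_1),\qquad \varphi_*=f_*(x)q(e),\qquad \ell=-q'(e)/q(e)=\tanh(e/2).
$$
In what follows, $A$, $G$, $\chi$ and $\psi_j$ are evaluated at $x_1$. Uniformly in $e$, the map $t\mapsto q(e-t)/q(e)$ has two bounded derivatives on $[-1,1]$. Hence
$$
\mathcal E_b:=q(e-G)/q(e)-1=\ell G+O(h^{2\beta}).
$$
Since $\beta\ge2$,
$$
g_0(x_1+\theta z)-g_*(x_1)=G+\theta z\chi^2+O(h^{s+1}).
$$
The density of $P_{a,b,\rho}$ therefore differs by $O(h^{s+1})\varphi_*$ from the probability density
$$
\bar\varphi=\varphi_*\{1+zA+\mathcal E_b+z\ell(AG+\theta\chi^2)\}.
$$
The $\chi^2$ divergence for one record is $O(h^{2s+2})=O(h/n)$. The two laws of the whole sample are thus within $o(1)$ in total variation.

Define $\Psi_j=h^sz\ell\psi_j^2$ and $\tilde\Psi_j=h^sz\ell\psi_j\psi_{j+1}$. Then
$$
z\ell(AG+\theta\chi^2)=\sum_j(a_jb_j-\rho)\Psi_j+\sum_j(a_jb_{j+1}+a_{j+1}b_j)\tilde\Psi_j. \tag{18}
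$$
Apart from the noise, these coefficients are the shared numbers in (12).

**The allocation.** Put $\lambda=n_1/n$ and $\Lambda=h^{-3/2}$. For $w_j,\tilde w_j\in[-\Lambda,\Lambda)$, let
$$
v_j=a_jb_j-\rho-w_j,\qquad \tilde v_j=a_jb_{j+1}+a_{j+1}b_j-\tilde w_j .
$$
Define
$$
\begin{aligned}
\varphi_1&=\varphi_*\Big[1+\lambda^{-1}\Big\{zA+\sum_jw_j\Psi_j+\sum_j\tilde w_j\tilde\Psi_j\Big\}\Big],\\
\varphi_2&=\varphi_*\Big[1+(1-\lambda)^{-1}\Big\{\mathcal E_b+\sum_jv_j\Psi_j+\sum_j\tilde v_j\tilde\Psi_j\Big\}\Big].
\end{aligned}
$$
Both integrate to one. We have $\Lambda h^s\le h^{\alpha+1/2}$, and $h^\alpha/\lambda\to0$ by hypothesis. Hence both are uniformly $\{1+o(1)\}\varphi_*$, and so they are probability densities. By (18),
$$
\lambda\varphi_1+(1-\lambda)\varphi_2=\bar\varphi .
$$

Choose $S_1$ uniformly among the sets of size $n_1$. Draw its records independently from $\varphi_1$, and the remaining records from $\varphi_2$. Call the joint law of $S_1$ and the sample $\mathcal J$. Under $\mathcal J$, the sample is within $o(1)$ of $\bar\varphi^{\otimes n}$ in total variation. This is a case of Theorem 1.2 of Han and Niles-Weed (2024), and we include a short version of their argument.

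Put $\Theta=\sqrt{\lambda(1-\lambda)}(\varphi_1-\varphi_2)/\bar\varphi$, so that $\epsilon=\int\Theta^2\bar\varphi=o(1)$. Given $S_1$, record $i$ has density $\bar\varphi(1+\sigma_i\Theta)$. Here $\sigma_i=\sqrt{(1-\lambda)/\lambda}$ on $S_1$ and $\sigma_i=-\sqrt{\lambda/(1-\lambda)}$ elsewhere. Thus $\sum\sigma_i=0$ and $\sum\sigma_i^2=n$. Expanding the product and averaging over $S_1$ shows that the $\chi^2$ divergence is
$$
\sum_{l=1}^n\binom nl^{-1}e_l(\sigma)^2\epsilon^l,
$$
where $e_l$ is the elementary symmetric polynomial of degree $l$.

For complex $t$, the arithmetic–geometric mean inequality gives $|\prod_i(1+t\sigma_i)|^2\le(1+|t|^2)^n$. Cauchy's estimate at $|t|^2=l/n$ then yields $e_l(\sigma)^2\le(n/l)^l\exp(l)\le3^l\binom nl$. The divergence is therefore at most $\sum_{l\ge1}(3\epsilon)^l=o(1)$.

Take as the allocation the conditional law of $S_1$ given the sample under $\mathcal J$. Applied to an exactly i.i.d. sample from $P_{a,b,\rho}$, it produces a joint law within $o(1)$ of $\mathcal J$. This holds uniformly in $a,b,\rho,w,\tilde w$.

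**Simulating the blocks.** Give Alice and Bob the inputs of Lemma A.1, with $w_j$ and $\tilde w_j$ as Alice's shares. They draw $S_1$ from common randomness. Alice knows $\varphi_1$ and samples her block exactly.

Bob takes the representatives of his shares in $[-\Lambda,\Lambda)$. Except with probability $O(K/\Lambda)=o(1)$, these are the real numbers $v_j+\sqrt3\zeta_j$ and $\tilde v_j$. He knows $v_j$ only with noise, but we show that this is enough.

Put
$$
\nu_j=\tfrac12\varphi_*|z\ell|\psi_j^2,\qquad \kappa_j=2h^sv_j/(1-\lambda)=o(1).
$$
Then
$$
\varphi_2=\nu_*+\sum_j\nu_j\{1+\kappa_j\operatorname{sign}(z\ell)\}.
$$
The remainder $\nu_*$ is known to Bob. It is nonnegative for large $n$, because $\sum_j\nu_j\le\varphi_*/2$. Each $\nu_j$ has mass $O(h)$, divided equally between the two signs of $z\ell$.

A record from $\varphi_2$ can therefore be drawn as follows. Choose a component according to its known mass. If it is $\nu_*$, sample from it directly. If it is component $j$, toss a sign with mean $\kappa_j$, and sample from $\nu_j$ conditioned on that sign of $z\ell$. Only the tosses involve $v_j$.

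Let $N=\lfloor h^{-2s}/100\rfloor$. Since $nh=c_0^{2s+1}h^{-2s}$, we can fix $c_0$ so that each component $j$ is chosen at most $N/2$ times in expectation. By Chernoff's bound, with probability $1-o(1)$ no such component is chosen more than $N$ times.

Bob draws $N$ independent $N(0,3N)$ variables, subtracts their average, and adds $v_j+\sqrt3\zeta_j$ to each. Given $v_j$, the results are independent $N(v_j,3N)$ variables. Their signs have mean
$$
v_j\sqrt{2/(3\pi N)}+O(\Lambda^3h^{3s}).
$$
Now $\sqrt{2/(3\pi N)}>4h^s\ge2h^s/(1-\lambda)$. After multiplication by independent signs with a suitable known mean, the tosses therefore have mean $\kappa_j+O(\Lambda^3h^{3s})$. Over all $KN$ tosses, the Kullback–Leibler divergence from the ideal law is
$$
O(KN\Lambda^6h^{6s})=O(h^{4s-10})=o(1),
$$
because $s\ge3$. Averaged over $a,b,w,\tilde w$, the parties have thus simulated $\mathcal J$ to within $o(1)$ in total variation, without any communication.

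**Conclusion.** Let $0<\rho\le1/2$. Suppose that a $B$-bit protocol has error less than $\rho h^s$ with probability at least $2/3$, for every law and allocation. Run it on the simulated blocks, and accept if the first coordinate of $\hat\gamma$ is negative. The acceptance probability is at least $2/3-o(1)$ at $\rho$, and at most $1/3+o(1)$ at $-\rho$. These $o(1)$ terms are uniform in $\rho$, $B$ and the protocol. Lemma A.1 gives
$$
\tfrac13-o(1)\le C\rho\sqrt{B+1},
$$
where we may take $C\ge1$. This fails for $\rho=1/(6C\sqrt{B+1})$, which proves the bound with radius of order $n^{-s/(2s+1)}B^{-1/2}$.

For the term $n^{-1/2}$, take $A=G=0$, $\gamma_0=\pm c_1n^{-1/2}\mathbf e_1$ and a fixed allocation. The Kullback–Leibler divergence between the two full samples is $O(c_1^2)$. For small $c_1$, Le Cam's two-point bound shows that one of the two laws gives error at least $c_1n^{-1/2}$ with probability greater than $1/3$. The larger of the two radii is at least half their sum, and (5) follows. ∎
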